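\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\CE}{\mathcal E}
\newcommand{\CG}{\mathcal G}
\newcommand{\CK}{\mathcal K}
\newcommand{\CU}{\mathcal U}
\newcommand{\CW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\RE}{\mathbb R}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Optimal equi-energy Metropolis chains]{Optimal equi-energy Metropolis chains for the mean field Blume--Emery--Griffiths model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bassetti and Leisen added symmetry jumps to the Metropolis algorithm for the mean field Blume--Emery--Griffiths model with $N$ spins and parameters $(\beta,K)$. They bounded the spectral gap from below by a multiple of $N^{-6}$ under a unimodality hypothesis, and conjectured a polynomial bound off the transition curve. We find the order of this gap at every $(\beta,K)$, and the conjecture fails on an unbounded open region. We then replace symmetry jumps by jumps inside a shell of almost constant energy, at the same mean cost. Outside a window contained in the strip $1<K<1.083$, the new chain has a gap of order $N^{-1}$, even on the second order critical curve. The only exception is the tricritical point, where the order is $N^{-4/3}$. No reversible chain with bounded energy increments does better. In the interior of the window all such chains are exponentially slow, and the new chain attains the best exponential rate.
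\end{abstract}

\maketitle

\section{Introduction}

The Metropolis algorithm \cite{Met} turns a symmetric Markov kernel $Q$ on a finite set $\X$ into a chain that is reversible for a prescribed probability $\pi$. From $x$ one draws a proposal $y$ according to $Q(x,\cdot)$ and moves there with probability $\min\{1,\pi(y)/\pi(x)\}$. The spectral gap of the resulting chain controls both its convergence to $\pi$ and the variance of its empirical averages. For a system of $N$ spins and a proposal that changes one spin, the gap is typically exponentially small in $N$ when several phases are locally stable.

One remedy is to add occasional long moves, as in the small world chains of \cite{GK}. For a Gibbs measure it is natural to choose moves that almost preserve the energy, since these are often accepted. This idea underlies overrelaxation \cite{Cr} and the equi-energy sampler \cite{KZW}; see also \cite{MP}.

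Bassetti and Leisen \cite{BL} analysed a version in which the long moves are symmetries of the model, namely permutations of the sites and the reversal of all spins. For the mean field Ising model they bounded the gap from below by $cN^{-3}$ at all temperatures. For the mean field Blume--Emery--Griffiths (BEG) model they obtained $cN^{-6}$, provided that the law of the number of nonzero spins is unimodal \cite[Proposition 6.4]{BL}. They conjectured that the gap is polynomial for all parameters off the transition curve.

Several related results have appeared since. For the Ising model, the dynamics modulo spin reversal is well understood \cite{LLP,DLP}. Bandeira, Chen and R\"odder \cite{BCR} recover those gap bounds by a general method for symmetrized chains, which they also apply to Potts and $O(n)$ models. Jumps within cells on which $\pi$ is not constant are studied in \cite{CLW}, and slow mixing of the equi-energy sampler for the Potts model is proved in \cite{EL}. For the BEG model, Kovchegov, Otto and Titus \cite{KOT} located the boundary between rapid and slow mixing of the Glauber dynamics. Ebbers, Kn\"opfel, L\"owe and Vermet \cite{EKLV} studied simulated tempering and swapping. They proved a polynomial bound of unspecified degree when the coupling $K$ exceeds the tricritical value $K_*\simeq1.082$. When the transition is of first order, they proved slow mixing at all temperatures below it.

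Here we first determine the order of the gap of the Bassetti--Leisen chain at every parameter of the BEG model (Proposition \ref{orbitBEG}). For each $K>1/2$ this chain turns out to be exponentially slow at all low enough temperatures, which disproves the conjecture. Our main result, Theorem \ref{main}, concerns a chain that jumps within a whole energy shell. For every $K\notin(1,K_*)$ its gap has order $N^{-1}$ at all temperatures, apart from the order $N^{-4/3}$ at the tricritical point. For $1<K<K_*$ the order is $N^{-1}$ outside a bounded interval of inverse temperatures. So the chain is fast at low temperatures where symmetry jumps, tempering and swapping all fail. One jump every $N$ steps suffices. Among reversible chains with bounded energy increments, the chain is optimal up to a constant factor outside the exceptional intervals, and up to a polynomial factor on them.

Section \ref{S:strategy} describes the construction and Section \ref{S:prel} collects the tools. Section \ref{S:ising} treats symmetry jumps, with the Ising model as a first example. Section \ref{S:BEG} contains the results on the BEG model. The proofs are given in the two appendices.

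\section{A general strategy}\label{S:strategy}

Let $Q_E$ be a symmetric local proposal and $M_E$ its Metropolis chain. Partition $\X$ into cells, on each of which $\pi$ varies by at most a factor $A$. Let $Q_J(x,\cdot)$ be uniform on the cell of $x$, and let $\Pi(x,\cdot)$ be $\pi$ conditioned on that cell. We consider the Metropolis chain $L$ with proposal
\begin{equation}\label{proposal}
(1-p)Q_E+pQ_J .
\end{equation}
The Metropolis chain of $Q_J$ dominates $A^{-1}\Pi$ entrywise. Hence
\begin{equation}\label{split}
L=(1-p)M_E+\frac pA\,\Pi+p\Big(1-\frac1A\Big)P'
\end{equation}
for some $\pi$-reversible Markov kernel $P'$.

Suppose that $\pi\propto e^{-\beta H}$. If the cells are orbits of a symmetry group, a jump only exchanges phases that are images of one another. If the cells are shells on which $H$ is almost constant, a jump can also leave a metastable phase. It does so whenever some other part of the shell holds many more configurations.

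We compare $L$ with the following class of chains. Call a $\pi$-reversible chain $P$ \emph{$b$-local} if
\[
P(x,y)=0\qquad\text{whenever}\quad|H(x)-H(y)|>b .
\]
Such a chain may change any number of spins in one step.

\section{Preliminaries}\label{S:prel}

Throughout, $N$ is even and large. Positive constants $c,C$ may depend on the parameters of the model and on the number $\alpha>0$ introduced below, but not on $N$. We write $a_N\asymp b_N$ if $cb_N\le a_N\le Cb_N$.

\subsection{Spectral gap}
For a $\pi$-reversible chain $P$, let $\lambda_1$ and $\lambda_{\min}$ be the second largest and the smallest eigenvalue. Put $\Gap(P)=1-\max\{\lambda_1,|\lambda_{\min}|\}$. Recall that
\[
1-\lambda_1=\inf_f\frac{\CE_P(f)}{\Var_\pi f},\qquad
\CE_P(f)=\frac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2 .
\]
We abbreviate $\CE=\CE_{M_E}$. Since $\Pi$ is an orthogonal projection, \eqref{split} gives
\begin{equation}\label{formL}
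\CE_L(f)\ge(1-p)\CE(f)+\frac pA\|f-\Pi f\|^2,\qquad 1+\lambda_{\min}(L)\ge\frac pA .
\end{equation}
Taking the energy as a test function, as Li and Sokal \cite{LS} did for cluster algorithms, we get for every $b$-local chain
\begin{equation}\label{LiSokal}
\Gap(P)\le\frac{b^2}{2\Var_\pi H}.
\end{equation}

\subsection{The auxiliary field}
In both models $\X=\Sigma^N$, where $\Sigma$ is $\{-1,1\}$ or $\{-1,0,1\}$, and
\[
\pi(x)\propto\exp\Big\{\frac{J\,S(x)^2}{2N}\Big\}\prod_{i=1}^Nw(x_i),\qquad S(x)=\sum_{i=1}^Nx_i .
\]
Here $J>0$ and $w$ is a positive symmetric probability on $\Sigma$. The proposal $Q_E$ picks a site uniformly and gives it a different value, chosen uniformly. Set
\[
\Lambda(t)=\log\sum_{j\in\Sigma}w(j)e^{tj},\qquad
\rho_t(j)=w(j)e^{tj-\Lambda(t)},\qquad
V(t)=\frac{t^2}{2J}-\Lambda(t).
\]
Let $X\sim\pi$ and, given $X$, let $T$ be Gaussian with mean $JS(X)/N$ and variance $J/N$. Then $T$ has law $\nu(dt)\propto e^{-NV(t)}dt$, and given $T=t$ the spins are independent with law $\rho_t$. This is the Hubbard--Stratonovich representation. We write $\E_t,\Var_t,\Cov_t$ for moments given $T=t$, and $\|\cdot\|$ for the $L^2$ norm under the law of $(X,T)$. The next lemma is the basic step of the method of Bauerschmidt and Bodineau \cite{BB}.

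\begin{lemma}\label{field}
Let $f:\X\to\RE$ and $g(t)=\E_tf$. Then $g'(t)=\Cov_t(f,S)$ and
\[
\frac1N\int g'^2\,d\nu\le\|f-g\|^2\le CN\,\CE(f).
\]
If $f$ is even, that is $f(-x)=f(x)$, then so is $g$.
\end{lemma}

\subsection{Hardy's inequality}
Let $\mu,\omega$ be positive continuous functions on $[t_0,t_1)$, where $t_1\le\infty$. Muckenhoupt's theorem \cite{Mu} states that, for locally Lipschitz $g$,
\begin{equation}\label{hardy}
\int_{t_0}^{t_1}(g-g(t_0))^2\mu\le4B\int_{t_0}^{t_1}g'^2\omega,\qquad
B=\sup_{t_0<x<t_1}\int_x^{t_1}\mu\,\int_{t_0}^x\frac1\omega .
\end{equation}
The mirror statement holds on an interval to the left of $t_0$.

\section{Warming up: symmetry jumps and the mean field Ising model}\label{S:ising}

The chain $M$ of \cite{BL}, with their uniform jumps, makes a step of $M_E$ with probability $p_1$. It replaces $x$ by $-x$ with probability $p_2$, and it permutes the sites uniformly at random with probability $p_3=1-p_1-p_2$. When $S(x)=0$, the reversal is also replaced by a random permutation. We assume that
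\[
p_1\ge\alpha,\qquad p_2,p_3\ge\alpha/N
\]
for a fixed $\alpha>0$. Define
\[
\gamma_N=\inf\Big\{\frac{\int g'^2d\nu}{\Var_\nu g}:\ g\text{ even, bounded, Lipschitz and nonconstant}\Big\}.
\]

\begin{proposition}\label{orbit}
For both models, $\Gap(M)\asymp\min\{N^{-1},\gamma_NN^{-2}\}$.
\end{proposition}

The lower bound is the argument of \cite[Proposition 3.11]{BCR}, applied to $M$. The order of $\gamma_N$ can be read from the critical points of $V$; see Lemma \ref{oneD}.

In the mean field Ising model $J=\beta$ and $\Lambda(t)=\log\cosh t$. Here $V$ has a single local minimum on $[0,\infty)$. Its critical points are nondegenerate, except for a quartic minimum when $\beta=1$. Therefore
\[
\Gap(M)\asymp N^{-1}\quad(\beta\ne1),\qquad \Gap(M)\asymp N^{-3/2}\quad(\beta=1).
\]
This sharpens \cite[Proposition 5.3]{BL}. The same orders are known for the censored Glauber dynamics \cite{LLP,DLP,BCR}.

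\section{The mean field Blume--Emery--Griffiths model}\label{S:BEG}

Let $\X=\{-1,0,1\}^N$ and $\beta,K>0$. Put $R(x)=\sum_ix_i^2$ and
\[
H=R-\frac KNS^2,\qquad \pi=Z_N^{-1}e^{-\beta H}.
\]
In the notation above,
\[
J=2\beta K,\qquad \Lambda(t)=\log\big(1+a(\cosh t-1)\big),\qquad a=\frac2{e^\beta+2}.
\]
The phase diagram \cite{EOT} involves the three curves
\[
K_1(\beta)=\inf_{t>0}\frac t{2\beta\Lambda'(t)},\qquad
K_0(\beta)=\inf_{t>0}\frac{t^2}{4\beta\Lambda(t)},\qquad
K_2(\beta)=\frac{e^\beta+2}{4\beta}.
\]
The transition occurs at $K=K_0(\beta)$, and it is of second order for $\beta<\log4$. The tricritical point is $(\log4,K_*)$, where $K_*=3/(2\log4)$.

For a probability $\rho$ on $\{-1,0,1\}$, let $m$ and $r$ be its first two moments. Define its energy and entropy by
\[
u(\rho)=r-Km^2,\qquad\sigma(\rho)=-\sum_j\rho(j)\log\rho(j).
\]
If $\rho^x$ is the empirical law of the spins of $x$, then $H(x)=Nu(\rho^x)$.

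\begin{lemma}\label{phases}
The three curves coincide for $\beta\le\log4$, and $K_1<K_0<K_2$ for $\beta>\log4$. The function $V$ has a unique global minimizer in $[0,\infty)$, unless $\beta>\log4$ and $K=K_0(\beta)$. In that case the minimizers are $0$ and some $t_*>0$, and $u(\rho_{t_*})<u(\rho_0)$. Moreover $K_0$ is a decreasing bijection from $(\log4,\infty)$ onto $(1,K_*)$.
\end{lemma}

Much of this is in \cite{EOT}, and monotonicity of $K_0$ is in \cite[Appendix C]{EKLV}. The limit $1$ was suggested by numerical work in \cite{EOT}. We give a proof because we need the strict inequalities and the exact range.

\subsection{Symmetry jumps}
When $K_1(\beta)<K<K_2(\beta)$, the function $V$ has three critical points $0<t_1<t_2$ in $[0,\infty)$. We then put $\Delta=V(t_1)-\max\{V(0),V(t_2)\}>0$.

\begin{proposition}\label{orbitBEG}
The Bassetti--Leisen chain satisfies
\[
\Gap(M)\asymp
\begin{cases}
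N^{-1}&\text{if }K<K_1(\beta)\text{ or }K>K_2(\beta),\\
N^{-4/3}&\text{if }K=K_1(\beta),\ \beta>\log4,\\
N^{-3/2}&\text{if }K=K_2(\beta),\ \beta\ne\log4,\\
N^{-5/3}&\text{if }K=K_*,\ \beta=\log4,\\
N^{-1}e^{-N\Delta}&\text{if }K_1(\beta)<K<K_2(\beta).
\end{cases}
\]
\end{proposition}

Thus the exponent $6$ of \cite{BL} can be replaced by at most $5/3$ wherever the gap is polynomial. The last region, however, is open and nonempty, so the conjecture of \cite{BL} is false. As $\beta\to\infty$ we have $K_2(\beta)\to\infty$, while the choice $t=(1+\delta)\beta$ shows that $\limsup K_1(\beta)\le1/2$. Hence for every $K>1/2$ the chain $M$ is exponentially slow for all large $\beta$.

\subsection{Shell jumps}
Define the \emph{shells}
\[
\X_j=\{x:\ell(x)=j\},\qquad \ell(x)=\lfloor H(x)/2\rfloor .
\]
From now on $L$ is the Metropolis chain with proposal \eqref{proposal}, where the cells are the shells and
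\[
\alpha/N\le p\le1/2 .
\]
We may take $A=e^{2\beta}$. Both $L$ and $M$ are $(2+4K)$-local.

\begin{remark}
Since $R\equiv S\pmod2$, a shell contains at most one permutation class for each value of $S$. The sizes of these classes are multinomial coefficients. A uniform point of a shell can therefore be drawn with $O(N)$ arithmetic operations and random draws, the same order as for a random permutation. With $p=\alpha/N$ the mean cost of a step is of the same order as for $M_E$.
\end{remark}

The interior of the range of $u$ is $\CU=(\min\{0,1-K\},1)$. For $v\in\CU$ let
\[
s(v)=\max\{\sigma(\rho):u(\rho)=v\},
\]
and call the maximizers \emph{microcanonical states}. We say that $\rho$ is \emph{interior} if its three entries are positive, and then we put
\[
\tau(\rho)=\frac{\partial\sigma}{\partial r}=\log\frac{\rho(0)}{\sqrt{\rho(1)\rho(-1)}} .
\]
Note that $\tau(\rho_t)=\beta$ for every $t$.

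\begin{lemma}\label{micro}
Let $U\subset\CU$ be a compact interval. The microcanonical states with energy in $U$ are interior and form a compact set, and $s$ is Lipschitz on $U$.
\end{lemma}

For $1<K<K_*$, let $\beta_0=\beta_0(K)>\log4$ solve $K_0(\beta_0)=K$. Let $u_-<u_+$ be the energies of the phases that coexist at $\beta_0$, as in Lemma \ref{phases}. Let $\beta_-(K)$ and $\beta_+(K)$ be the minimum and the maximum of $\tau$ over the microcanonical states with energy in $[u_-,u_+]$. The exceptional window is
\[
\CW=\{(\beta,K):1<K<K_*,\ \beta_-(K)\le\beta\le\beta_+(K)\}.
\]
It reflects the nonconcavity of $s$ described in \cite{BMR,EOT}. Finally, put $\varphi(v)=s(v)-\beta v$ and let
\[
\Theta=\sup_{v_1\le v_2\le v_3\text{ in }\CU}\big[\min\{\varphi(v_1),\varphi(v_3)\}-\varphi(v_2)\big]
\]
be the depth of the deepest valley of $\varphi$.

\begin{lemma}\label{window}
{\rm(a)} For $1<K<K_*$ one has $\beta_-<\beta_0<\beta_+$. Moreover $\Theta>0$ if and only if $1<K<K_*$ and $\beta_-(K)<\beta<\beta_+(K)$.

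{\rm(b)} If $(\beta,K)\notin\CW$ and $\rho_t$ is a microcanonical state, then $t$ is a global minimizer of $V$.
\end{lemma}

Part (b) is what allows a shell jump to leave a metastable phase. To treat the critical curve we also need to know that the shell index carries little information about a small field. The following lemma improves the factor $N$ given by the Cauchy--Schwarz inequality.

\begin{lemma}\label{fisher}
For every $t\in\RE$ and every function $F$ of $\ell$,
\[
\Cov_t(F,S)^2\le C(1+Nt^2)\Var_tF .
\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{main}
Let $\beta,K>0$, and let $P$ be any $b$-local chain, where $b$ may depend on $N$. The constants below do not depend on $P$ or $b$.

{\rm(i)} Let $(\beta,K)\notin\CW$. Put $\theta=4/3$ at the tricritical point and $\theta=1$ otherwise. Then
\[
\Gap(L)\asymp N^{-\theta},\qquad\Gap(P)\le Cb^2N^{-\theta}.
\]

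{\rm(ii)} Let $(\beta,K)\in\CW$. Then
\[
\Gap(L)\ge cN^{-5}e^{-N\Theta},\qquad\Gap(P)\le CN^2e^{Cb-N\Theta}.
\]
\end{theorem}

In particular, $L$ has a polynomial gap whenever some $o(N)$-local chain has one. Such a chain exists at every temperature if and only if $K\notin(1,K_*)$. Since $M$ has bounded energy increments, the region $\{\Theta>0\}$ lies inside $\{K_1<K<K_2\}$, and so $\beta_-\ge\log4$.

\begin{remark}
On $\CW$ we determine the gap only up to a polynomial factor. Also, the upper bounds are limits of the equi-energy mechanism and not of sampling in general: one can sample $\pi$ exactly after tabulating the weights of the $O(N^2)$ permutation classes.
\end{remark}

\appendix

\section{The spectral gap of a one-dimensional measure}

The function $V$ is even and analytic, and $V'(t)-t/J$ is bounded. So $V$ has finitely many critical points. The \emph{order} of a critical point $z$ is the least $k\ge2$ with $V^{(k)}(z)\ne0$.

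\begin{lemma}\label{oneD}
Let $k$ be the largest order of a critical point of $V$.

{\rm(a)} If $V$ has only one local minimum on $[0,\infty)$, then $\gamma_N\asymp N^{2/k}$.

{\rm(b)} If $k=2$ and the critical points in $[0,\infty)$ are $0<t_1<t_2$, then $\gamma_N\asymp Ne^{-N\Delta}$, where $\Delta=V(t_1)-\max\{V(0),V(t_2)\}$.

{\rm(c)} If $0$ is the only critical point, then every even, bounded, Lipschitz $g$ satisfies
\[
\Var_\nu g\le CN^{1-4/k}\int\frac{g'(t)^2}{1+Nt^2}\,\nu(dt).
\]
\end{lemma}

\begin{proof}
We have $|V'(t)|\ge c\min\{d(t),1\}^{k-1}$, where $d$ is the distance to the critical set. If no critical point lies strictly between $y$ and $z$, integration over the middle third gives $|V(y)-V(z)|\ge c\min\{|y-z|^k,|y-z|\}$. Splitting a closed interval $I$ at the critical points, we obtain
\begin{equation}\label{laplace}
\int_Ie^{-NV}\le CN^{-1/k}e^{-N\min_IV},\qquad
\int_Ie^{NV}\le CN^{-1/k}e^{N\sup_IV}.
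\end{equation}
Let $t_0\ge0$ be a global minimizer. For even $g$ we have $\Var_\nu g\le2\int_0^\infty(g-g(t_0))^2d\nu$. Apply \eqref{hardy} with $\mu=\omega=e^{-NV}$ on both sides of $t_0$. By \eqref{laplace}, $B\le CN^{-2/k}$ in case (a) and $B\le CN^{-1}e^{N\Delta}$ in case (b). This proves the lower bounds on $\gamma_N$.

For the upper bound in (a), let $z\ge0$ have order $k$. The density of $\nu$ varies by a bounded factor on $I=[z,z+N^{-1/k}]$. Let $g$ be even and, on $[0,\infty)$, a tent of height one supported on $I$. Then $\Var_\nu g\ge c\nu(I)$ and $\int g'^2d\nu\le CN^{2/k}\nu(I)$.

In (b), let $g=0$ for $|t|\le t_1-N^{-1/2}$ and $g=1$ for $|t|\ge t_1$, with linear interpolation. Laplace's method gives
\[
\int g'^2d\nu\le CNe^{-N(V(t_1)-\min V)},\qquad
\Var_\nu g\ge ce^{-N(\max\{V(0),V(t_2)\}-\min V)} .
\]

For (c), use \eqref{hardy} with $t_0=0$, $\mu=e^{-NV}$ and $\omega=\mu/(1+Nt^2)$. Then
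\[
B\le\sup_{x>0}\,(1+Nx^2)\int_x^\infty e^{-N(V(y)-V(x))}dy\int_0^xe^{-N(V(x)-V(y))}dy .
\]
For $x\le N^{-1/k}$ this expression is at most $CN^{1-4/k}$, by \eqref{laplace}. For larger $x$ put $\xi(x)=\min\{x^{k-1},x\}$. Since $V'\ge c\xi$ and $\xi(x/2)\ge c\xi(x)$, we have $|V(y)-V(x)|\ge c\xi(x)|y-x|$ for all $y\ge0$. Each integral is thus at most $C/(N\xi(x))$, and the expression is at most $Cx^2/(N\xi(x)^2)\le CN^{1-4/k}$.
\end{proof}

The next lemma is a variant of \cite[Lemma A.1]{BL}.

\begin{lemma}\label{path}
Let $\CK$ be a set of $n$ consecutive integers, with positive weights $q_j$ of sum at most one. Suppose that $\min\{q_i,q_l\}\le Bq_j$ for $i\le j\le l$. Then
\[
\sum_{i<l}q_iq_l(F_i-F_l)^2\le Bn^2\sum_{j,j+1\in\CK}q_j(F_{j+1}-F_j)^2 .
\]
\end{lemma}

\begin{proof}
We have $(F_i-F_l)^2\le n\sum_{i\le j<l}(F_{j+1}-F_j)^2$. For fixed $j$, the sum of $q_iq_l$ over $i\le j<l$ is at most $Bq_j\sum_{i\le j<l}(q_i+q_l)\le Bnq_j$.
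\end{proof}

\section{Proofs}

We write $x\sim y$ if $x$ and $y$ differ at exactly one site. For such pairs $\pi(x)\asymp\pi(y)$ and $M_E(x,y)\asymp N^{-1}$.

\begin{proof}[Proof of Lemma \ref{field}]
Differentiation gives $g'(t)=\Cov_t(f,S)$. Since $\Var_tS\le N$, it follows that $g'(t)^2\le N\Var_tf$. The Efron--Stein inequality gives
\[
\Var_tf\le\frac12\E_t\sum_{y\sim X}(f(X)-f(y))^2 .
\]
Integrate both bounds against $\nu$, noting that $\int\Var_tf\,d\nu=\|f-g\|^2$. The last claim follows from $\rho_{-t}(j)=\rho_t(-j)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{orbit}]
Averaging over permutations is a projection, so $1+\lambda_{\min}(M)\ge p_3\ge\alpha/N$. The chain commutes with $x\mapsto-x$, so even and odd functions can be treated separately. An odd $f$ averages to zero on each permutation class with $S=0$. Hence $\CE_M(f)\ge p_2\|f\|^2$ for odd $f$. For even $f$, Lemma \ref{field} gives
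\[
\Var_\pi f=\|f-g\|^2+\Var_\nu g\le(1+N/\gamma_N)\|f-g\|^2\le C(N+N^2/\gamma_N)\CE_M(f).
\]

For the upper bounds we use functions of $|S|$, for which $\CE_M\le\CE$. Fix a compact interval of $\nu$-mass at least $1/2$ for all large $N$. Uniformly for $t$ in it, the Berry--Esseen theorem shows that, given $T=t$, any interval of length $c\sqrt N$ contains $S$ with probability at most $1/8$. So $\Var_\pi|S|\ge cN$. As $\CE(|S|)\le2$, we get $\Gap(M)\le C/N$.

We may now assume $\gamma_N<N/(4J)$. Choose an even $g$ with $\int g'^2d\nu\le2\gamma_N\Var_\nu g$, and put $f(x)=\E[g(T)\mid X=x]$. This is a function of $|S|$. By the Gaussian Poincar\'e inequality,
\[
\E\Var(g(T)\mid X)\le\frac JN\int g'^2d\nu\le\frac12\Var_\nu g ,
\]
so $\Var_\pi f\ge\frac12\Var_\nu g$. If $y\sim x$, the likelihood ratio of the laws of $T$ given $y$ and given $x$ has variance at most $e^{4J/N}-1$ under the latter. By Cauchy--Schwarz, $(f(y)-f(x))^2\le CN^{-1}\Var(g(T)\mid X=x)$. Thus $\CE(f)\le CN^{-2}\int g'^2d\nu$, and $\Gap(M)\le C\gamma_NN^{-2}$.
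\end{proof}

\begin{proof}[Proof of Lemma \ref{phases} and Proposition \ref{orbitBEG}]
\emph{Step 1: critical points.} Put $h(t)=\Lambda'(t)/t$, so that $h(0)=a$, $h(\infty)=0$ and $V'=t(1/J-h)$. Direct computation gives
\[
\Lambda''=\frac{a(1-a)\cosh t+a^2}{e^{2\Lambda}},\qquad
\Lambda'''=\frac{a\sinh t\,[1-3a-a(1-a)(\cosh t-1)]}{e^{3\Lambda}} .
\]
Also $(t^2h')'=t\Lambda'''$ and $t^2h'\to-1$ at infinity. If $\beta\le\log4$, then $a\ge1/3$ and $h'<0$ on $(0,\infty)$. If $\beta>\log4$, then $h'$ has exactly one positive zero, which is simple, and $h$ first increases and then decreases. Since $K_2=1/(2\beta a)$ and $K_1=1/(2\beta\sup h)$, the critical points of $V$ in $[0,\infty)$ are as follows.
\begin{itemize}
\item For $K<K_1$, only $0$, of order $2$.
\item For $K=K_2$ and $\beta\le\log4$, only $0$. Its order is $4$ if $\beta<\log4$ and $6$ if $\beta=\log4$.
\item For $K=K_1$ and $\beta>\log4$, a minimum of order $2$ at $0$ and an inflection point of order $3$.
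\item For $K_1<K<K_2$, three points of order $2$.
\item For $K=K_2$ and $\beta>\log4$, a maximum of order $4$ at $0$ and a minimum of order $2$.
\item For $K>K_2$, a maximum at $0$ and a minimum, both of order $2$.
\end{itemize}
Proposition \ref{orbitBEG} now follows from Proposition \ref{orbit} and Lemma \ref{oneD}.

\emph{Step 2: coexistence.} The derivative of $\Lambda/t^2$ has the sign of $t\Lambda'-2\Lambda$, and $(t\Lambda'-2\Lambda)'=t^2h'$. For $\beta\le\log4$, then, $\Lambda/t^2$ decreases and the three curves coincide. For $\beta>\log4$, the function $t\Lambda'-2\Lambda$ is positive up to a simple zero $t_*$ and negative afterwards. So $t_*$ is smooth in $\beta$ and is the unique maximizer of $\Lambda/t^2$. The maximum lies strictly between $a/2$ and $\frac12\sup h$, which gives $K_1<K_0<K_2$. The two local minima of $V$ have equal height exactly when $K=K_0$.

For the rest of the proof let $\beta>\log4$ and $K=K_0(\beta)$. With $m=\Lambda'(t_*)$ we then have $t_*=2\beta Km$ and $\Lambda(t_*)=\beta Km^2$.

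\emph{Step 3: $K_0>1$.} Suppose $K\le1$. Then $z=t_*/(2\beta)$ lies in $(0,1)$ and $\Lambda(t_*)\ge\beta z^2$. This says that
\[
\sum_{|j|\le1}e^{-\beta(j-z)^2}\ge\sum_{|j|\le1}e^{-\beta j^2}.
\]
Concavity of $x\mapsto\log\cosh\sqrt x$ gives $\log\cosh(4\beta z)\ge z^2\log\cosh4\beta>\beta z^2$. Hence $e^{-\beta(j-z)^2}+e^{-\beta(j+z)^2}>2e^{-\beta j^2}$ for all $j\ge2$. Summing, $\sum_{j\in\mathbb Z}e^{-\beta(j-z)^2}>\sum_{j\in\mathbb Z}e^{-\beta j^2}$. This is impossible, because by Poisson summation the left side is a cosine series in $z$ with positive coefficients.

\emph{Step 4: $\Lambda''(t_*)<a$.} Put $y=1/a-2>1$, and define $\hat t>0$ by $\cosh\hat t=y^2+y-1$. The formula for $\Lambda''$ shows that, for $t>0$, $\Lambda''(t)<a$ exactly when $t>\hat t$. Also
\[
\Lambda(\hat t)=\log y,\qquad \hat m^2:=\Lambda'(\hat t)^2=\frac{y^2-1}{y(y+2)} .
\]
By Step 2 it is enough to prove that $G(y)=\hat t-2(\log y)/\hat m$ is positive. We have $G(1+)=0$. Using $\log y>2(y-1)/(y+1)$,
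\[
y(y+2)\,\hat m\,G'(y)=\frac{2(y^2+y+1)\log y}{y^2-1}-3>\frac{4(y^2+y+1)}{(y+1)^2}-3\ge0 .
\]

\emph{Step 5: monotonicity.} By Steps 3 and 4,
\[
u(\rho_{t_*})-u(\rho_0)=\Lambda''(t_*)-a-(K-1)m^2<0 .
\]
Since $\partial_\beta\Lambda(t)=a-r(\rho_t)$, the envelope theorem gives
\[
\Lambda(t_*)\,(\log K_0)'=r(\rho_{t_*})-a-Km^2=u(\rho_{t_*})-u(\rho_0)<0 .
\]
The function $\Lambda/t^2$ is jointly continuous in $\beta>0$ and $t\in[0,\infty]$, so $K_0$ is continuous, with $K_0(\log4)=K_*$. Finally $1<K_0(\beta)\le\beta/\Lambda(2\beta)\to1$ as $\beta\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{micro}]
For $\beta'\in\RE$, let $\psi(\beta')=\max(\sigma-\beta'u)$, and call the maximizers $\beta'$-states. For $\beta'\le0$ there is only one, by strict concavity. For $\beta'>0$, write $Jm^2/2=\max_t(tm-t^2/(2J))$ and maximize first over $\rho$. This shows that the $\beta'$-states are the $\rho_t$ with $t$ a global minimizer of $V$, both taken at inverse temperature $\beta'$. In all cases they are interior and satisfy $\tau=\beta'$. By Lemma \ref{phases} they share one energy, unless $1<K<K_*$ and $\beta'=\beta_0$, when the energies are $u_\pm$.

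Call $v\in\CU$ \emph{regular} unless $1<K<K_*$ and $u_-<v<u_+$. For $v\in\CU$, the convex function $\psi(\beta')+\beta'v$ tends to $+\infty$ as $\beta'\to\pm\infty$. At its minimum, $v$ lies in the convex hull of the energies of the $\beta'$-states. So a regular $v$ is the energy of a $\beta'$-state for some $\beta'$. We conclude:
\begin{itemize}
\item[$(*)$] At a regular $v$, a line of some slope $\beta'$ touches the graph of $s$ and lies above it on $\CU$. All microcanonical states with energy $v$ are $\beta'$-states.
\end{itemize}
In particular these states are interior.

If $v$ is not regular, then $K>1$. Let $\rho$ be a boundary point with $u(\rho)=v$ and, by symmetry, $m\ge0$. We show that $\rho$ does not maximize $\sigma$ on the arc $r=v+Km^2$.

If $r=1$, then $0<m<1$, and the arc crosses the boundary transversally. The same is true if $0<r=m<1$ and $m\ne1/(2K)$. In both cases $\sigma$ has infinite inward slope along the arc. If $r=m=1/(2K)$, the arc is tangent to the boundary from inside, and the derivative of $\sigma$ along it is $\log((1-m)/m)\ne0$. If $r=m=0$, the point $r=m=1/K$ has the same energy and larger entropy.

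All microcanonical states are therefore interior. Changing $r$ in such a state $\rho$ of energy $v$ gives, for small $|\delta|$,
\begin{equation}\label{tangent}
s(v+\delta)\ge s(v)+\tau(\rho)\delta-O(\delta^2).
\end{equation}
So $s$ is lower semicontinuous, and it is upper semicontinuous by compactness. The set of microcanonical states with energy in $U$ is thus closed. Then \eqref{tangent} is uniform on that set, and $s$ is Lipschitz on $U$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{window}]
By $(*)$, $s$ is concave on any interval of regular points. So $\Theta=0$ if $K\notin(1,K_*)$.

Let $1<K<K_*$. By \eqref{tangent}, wherever $s'(v)$ exists it equals $\tau(\rho)$ for every microcanonical state $\rho$ of energy $v$. The function $s(v)-\beta_0v$ attains its maximum exactly at $u_\pm$. Hence $\beta_-<\beta_0<\beta_+$, and $\Theta>0$ when $\beta=\beta_0$.

If $\beta\ge\beta_+$, then $\varphi$ is concave to the left of $u_-$. It is nonincreasing to the right of $u_-$, because $s'\le\beta_+$ on $[u_-,u_+]$ and $s'\le\beta_0$ beyond, almost everywhere. Thus $\Theta=0$.

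If $\beta_0<\beta<\beta_+$, take a microcanonical state with $\tau=\beta_+$ and energy $v\in[u_-,u_+]$. The microcanonical states at $u_-$ have $\tau=\beta_0$, so $v>u_-$, and hence $\varphi(v)<\varphi(u_-)$. By \eqref{tangent}, $\varphi(v+\delta)>\varphi(v)$ for small $\delta>0$. Thus $\Theta>0$. The cases with $\beta<\beta_0$ are symmetric, and (a) is proved.

For (b), recall that $\tau(\rho_t)=\beta$. If $u(\rho_t)$ were not regular, then $\beta$ would lie in $[\beta_-,\beta_+]$, which is excluded. By $(*)$, $\rho_t$ is a $\beta'$-state with $\beta'=\tau(\rho_t)=\beta$. So $t$ minimizes $V$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fisher}]
For $|t|\ge1$ the claim follows from $\Var_tS\le N$. Let $|t|\le1$ and $\E_tF=0$. Group the sites in pairs, put $Y_i=x_{2i-1}+x_{2i}$, and let $\CG$ be the $\sigma$-field generated by the $|Y_i|$. Then
\[
\Cov_t(F,S)=\Cov_t\big(F,\E_t[S\mid\CG]\big)+\E_t\Cov_t(F,S\mid\CG).
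\]
The variable $\E_t[S\mid\CG]=\sum_i|Y_i|\tanh(t|Y_i|)$ is a sum of $N/2$ independent terms, each bounded by $4|t|$. So the square of the first covariance is at most $8Nt^2\E_tF^2$.

Let $n$ be the number of pairs with $Y_i=0$, and let $W$ be the number of these that are not $(0,0)$. Given $\CG$, the variable $W$ is independent of $S$ and binomial with parameters $n$ and $\kappa=2/(e^{2\beta}+2)$. Since $R=\sum_i|Y_i|+2W$,
\begin{equation}\label{pairs}
\ell=W+d(S),\qquad d(S)=\Big\lfloor\frac12\sum_i|Y_i|-\frac{KS^2}{2N}\Big\rfloor .
\end{equation}
Let $b_n$ be this binomial mass function. We have $b_{n+1}(j)\le b_n(j)+b_n(j-1)$ and
\[
b_n(j-1)-b_n(j)=b_{n+1}(j)\,\frac{j-(n+1)\kappa}{(n+1)\kappa(1-\kappa)} .
\]
Therefore
\[
\sum_j\Big(\sqrt{b_n(j)}-\sqrt{b_n(j-1)}\Big)^2\le\sum_j\frac{(b_n(j)-b_n(j-1))^2}{b_{n+1}(j)}=\frac1{(n+1)\kappa(1-\kappa)} .
\]
By the triangle inequality, the squared Hellinger distance between two shifts of $b_n$ by integers $d,d'$ is at most $C(d-d')^2/(n+1)$.

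Let $S'$ be a conditionally independent copy of $S$ given $\CG$. Then
\[
\E_t\Cov_t(F,S\mid\CG)=\frac12\E_t\Big[(S-S')\sum_jF(j)\big(b_n(j-d(S))-b_n(j-d(S'))\big)\Big].
\]
Factor each difference of masses as the difference times the sum of their square roots, and apply Cauchy--Schwarz. This gives
\[
\big(\E_t\Cov_t(F,S\mid\CG)\big)^2\le C\,\E_t\Big[\frac{(S-S')^2(d(S)-d(S'))^2}{n+1}\Big]\E_tF^2 .
\]
Now $|d(S)-d(S')|\le1+K|S-S'||S+S'|/(2N)$. For every fixed $q<\infty$, uniformly in $|t|\le1$, the $L^q$ norms given $T=t$ satisfy
\[
\|S-S'\|_q\le C\sqrt N,\qquad\|S+S'\|_q\le C(N|t|+\sqrt N),\qquad\|(n+1)^{-1}\|_q\le C/N .
\]
The first two bounds hold because $S$ and $S'$ each have the law of a sum of $N$ independent bounded variables of mean $O(|t|)$. The third holds because $n$ is binomial with $N/2$ trials and success probability bounded below. By H\"older's inequality, the expectation in square brackets is at most $C(1+Nt^2)$.
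\end{proof}

Before proving the theorem we estimate the weights of the shells.

\begin{lemma}\label{shells}
Let $U\subset\CU$ be a compact interval. Uniformly for $v=2j/N\in U$,
\[
cN^{-1}e^{N\varphi(v)}\le Z_N\,\pi(\X_j)\le CNe^{N\varphi(v)} .
\]
If $\sigma(\rho)\le s(u(\rho))-\eta$ for all $\rho$ in a set $O$, then $\pi(\rho^X\in O\mid\ell=j)\le CN^2e^{-\eta N}$.
\end{lemma}

\begin{proof}
On $\X_j$ we have $e^{-\beta H}\asymp e^{-\beta Nv}$. The shell contains at most $2N+1$ permutation classes, and the class of $x$ has at most $e^{N\sigma(\rho^x)}$ elements. Since $s$ is locally Lipschitz, the upper bound follows. It gains a factor $e^{-\eta N}$ if only the classes in $O$ are counted.

For the lower bound, take a microcanonical state $(m,r)$ of energy $v$. Put $S=\lfloor Nm\rfloor$, and choose $R\equiv S\pmod2$ with $R-KS^2/N\in[2j,2j+2)$. Then $(S,R)/N$ is within $O(1/N)$ of $(m,r)$. By Lemma \ref{micro} it is the type of a class in $\X_j$, and it is uniformly interior. By Stirling's formula this class has at least $cN^{-1}e^{Ns(v)}$ elements.
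\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{formL}, $1+\lambda_{\min}(L)\ge c/N$. The chain $L$ commutes with $x\mapsto-x$. For odd $f$ we have $\Pi f=0$, so $\CE_L(f)\ge c\|f\|^2/N$. For the lower bounds it remains to consider an even $f$ of mean zero. Put $g(t)=\E_tf$, $F=\Pi f$ and
\[
D=\|f-g\|^2+\|f-F\|^2 .
\]
By Lemma \ref{field} and \eqref{formL},
\begin{equation}\label{D}
D\le CN\,\CE_L(f),\qquad\|F-g\|^2\le2D .
\end{equation}
All terms $o(1)$ below are uniform in $f$.

\emph{Step 1: the critical curve.} Let $K=K_2(\beta)$ and $\beta\le\log4$. Then $0$ is the only critical point of $V$, and its order $k$ is $4$ or $6$. The function $G(t)=\E_tF$ is even, and $G'=\Cov_t(F,S)$. Lemmas \ref{oneD}(c) and \ref{fisher} give
\[
\Var_\nu G\le CN^{1-4/k}\|F-G\|^2 .
\]
Since $G(T)$ is the projection of $F$ onto the functions of $T$, we have $\|F-G\|\le\|F-g\|$. Hence
\[
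\|f\|^2=\|f-F\|^2+\|F-G\|^2+\Var_\nu G\le CN^{1-4/k}D .
\]
By \eqref{D}, $\Gap(L)\ge cN^{4/k-2}$. This is $cN^{-1}$ for $k=4$ and $cN^{-4/3}$ for $k=6$.

\emph{Step 2: reduction to the critical points.} Let $(\beta,K)$ be arbitrary. Integration by parts and $V''\le1/J$ give
\[
N\int V'^2g^2d\nu=\int(V''g^2+2V'gg')\,d\nu
\le\frac{\|g\|^2}J+\frac N2\int V'^2g^2d\nu+\frac2N\int g'^2d\nu .
\]
By Lemma \ref{field}, it follows that $\int V'^2g^2d\nu\le C\|f\|^2/N$.

For each critical point $z$ fix a neighbourhood $O_z$ of $\rho_z$. Then fix an interval $I_z=[z-\delta,z+\delta]$, with $\delta$ so small that $\rho_t$ lies in the interior of $O_z$ for all $t\in I_z$. Outside these intervals $|V'|\ge c$, so
\begin{equation}\label{reduce}
\|f\|^2\le D+\sum_z\int_{I_z}g^2d\nu+o(1)\|f\|^2 .
\end{equation}
Given $T=t\in I_z$, the event $\{\rho^X\in O_z\}$ has probability tending to one, uniformly in $t$. Therefore
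\begin{equation}\label{transfer}
\int_{I_z}g^2d\nu\le2\,\E[g(T)^2;\rho^X\in O_z]\le8D+4\,\E[F^2;\rho^X\in O_z].
\end{equation}

\emph{Step 3: the remaining points outside $\CW$.} Let $(\beta,K)\notin\CW$ be a point not covered by Step 1. By Lemmas \ref{phases} and \ref{window}(a), $V$ has a unique global minimizer $t_0\ge0$. By the list of critical points, it has order $2$.

Let $z\ne\pm t_0$ be critical. By Lemma \ref{window}(b), $\rho_z$ is not a microcanonical state. By continuity of $s$ we can choose $O_z$ so that its energies lie in a compact subinterval of $\CU$, and $\sigma\le s(u)-\eta$ on $O_z$ for some $\eta>0$. Since $F$ is a function of $\ell$, Lemma \ref{shells} gives
\[
\E[F^2;\rho^X\in O_z]\le CN^2e^{-\eta N}\|f\|^2 .
\]
So \eqref{transfer} bounds the contribution of $z$ by $8D+o(1)\|f\|^2$.

Take $\delta$ so small that $V''\ge c$ on $I_{t_0}$. Put $I=I_{t_0}\cup I_{-t_0}$, and let $\bar g$ be the $\nu$-mean of $g$ on $I$. As $g$ is even, this is also its mean on $I_{t_0}$. The Poincar\'e inequality for uniformly log-concave measures \cite{BrL} and Lemma \ref{field} give
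\[
\int_I(g-\bar g)^2d\nu\le\frac CN\int g'^2d\nu\le CD .
\]
Since $\int g\,d\nu=0$ and $\nu(I)\to1$, Cauchy--Schwarz on the complement of $I$ gives $\bar g^2=o(1)\|f\|^2$. Inserting these bounds in \eqref{reduce} yields $\|f\|^2\le CD$. By \eqref{D}, $\Gap(L)\ge c/N$.

\emph{Step 4: the upper bounds in {\rm(i)}.} By \eqref{LiSokal}, it suffices to prove $\Var_\pi H\ge cN^\theta$. This also bounds $\Gap(L)$, because $L$ is $(2+4K)$-local. In the notation of \eqref{pairs}, the conditional variance of $H$ given $T$ and all the $Y_i$ is $4n\kappa(1-\kappa)$. Since $\E n\ge cN$, we get $\Var_\pi H\ge cN$.

At the tricritical point $a=1/3$, and
\[
\E_tH=Nu(\rho_t)-K_*\Lambda''(t),\qquad u(\rho_t)=\frac13-\frac{K_*-1}9\,t^2+O(t^4).
\]
Each of the intervals $[0,N^{-1/6}]$ and $[2N^{-1/6},3N^{-1/6}]$ has $\nu$-mass at least $c$. The values of $\E_tH$ on them differ by at least $cN^{2/3}$. Hence $\Var_\pi H\ge cN^{4/3}$, and (i) is proved.

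\emph{Step 5: the lower bound in {\rm(ii)}.} Let $U\subset\CU$ be a compact interval whose interior contains $u(\rho_z)$ for all critical points $z$. Define $\Theta_U$ like $\Theta$, with $v_1,v_2,v_3\in U$. We prove both bounds of (ii) with $\Theta_U$ in place of $\Theta$. Applied to $P=L$, they show that $\Theta_U$ does not depend on $U$, and so it equals $\Theta$.

Put $\CK=\{j:2j/N\in U\}$ and $q_j=\pi(\X_j)$, and let $F_j$ be the value of $F$ on $\X_j$. Choose the $O_z$ so small that $\rho^x\in O_z$ implies $\ell(x)\in\CK$. Then $q:=\sum_{j\in\CK}q_j\to1$. Because $F$ has mean zero,
\[
q\sum_{j\in\CK}q_jF_j^2\le\sum_{i<l\text{ in }\CK}q_iq_l(F_i-F_l)^2+(1-q)\|f\|^2 .
\]
By Lemma \ref{shells}, the hypothesis of Lemma \ref{path} holds with $B=CN^2e^{N\Theta_U}$. With \eqref{reduce} and \eqref{transfer} we obtain
\begin{equation}\label{almost}
\|f\|^2\le CD+CN^4e^{N\Theta_U}\sum_{j,j+1\in\CK}q_j(F_{j+1}-F_j)^2 .
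\end{equation}

By Lemmas \ref{micro} and \ref{shells}, for every $j\in\CK$ at least half of the mass of $\X_j$ lies on configurations $x$ with at least $cN$ zeros. For such an $x$, choose an ordered pair of zero sites, in one of at least $cN^2$ ways. Change the first to $1$ and then the second to $-1$. This gives a path $x\sim x'\sim x''$. It leaves $S$ unchanged and raises $R$ by $2$, so $x''\in\X_{j+1}$. Each single-site move belongs to at most $2N$ of these paths, and $\pi(x')\asymp\pi(x)$. Averaging over the paths, the sum in \eqref{almost} is at most
\[
\frac CN\sum_{x\sim y}\pi(x)(F(x)-F(y))^2\le C\CE(F)\le C\big(\CE(f)+\|f-F\|^2\big)\le CN\,\CE_L(f).
\]
Hence $\Gap(L)\ge cN^{-5}e^{-N\Theta_U}$.

\emph{Step 6: the upper bound in {\rm(ii)}.} We may assume that $\Theta_U>0$ and $b\le cN$, since otherwise the bound is trivial for large $C$. Let $v_1<v_2<v_3$ attain $\Theta_U$, and let $f$ be the indicator of $\{H\le Nv_2\}$. Lemma \ref{shells}, applied on a slightly larger interval, gives
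\begin{align*}
\CE_P(f)&\le\pi(|H-Nv_2|\le b)\le CZ_N^{-1}Ne^{Cb+N\varphi(v_2)},\\
\Var_\pi f&\ge cZ_N^{-1}N^{-1}e^{N\min\{\varphi(v_1),\varphi(v_3)\}} .
\end{align*}
Dividing, $\Gap(P)\le CN^2e^{Cb-N\Theta_U}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCR} A. S. Bandeira, Y. Chen and A. R\"odder, \emph{Mixing of symmetry-aware Markov chains}, arXiv:2612.35953 (2026).

\bibitem{BMR} J. Barr\'e, D. Mukamel and S. Ruffo, \emph{Inequivalence of ensembles in a system with long-range interactions}, Phys. Rev. Lett. 87 (2001), 030601.

\bibitem{BL} F. Bassetti and F. Leisen, \emph{Metropolis algorithm and equienergy sampling for two mean field spin systems}, arXiv:0704.0906 (2007).

\bibitem{BB} R. Bauerschmidt and T. Bodineau, \emph{A very simple proof of the LSI for high temperature spin systems}, J. Funct. Anal. 276 (2019), 2582--2588.

\bibitem{BrL} H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976), 366--389.

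\bibitem{CLW} M. C. H. Choi, R. J. Y. Lim and Y. Wang, \emph{Group-averaged Markov chains II: tuning of group action in finite state space}, arXiv:2512.13067 (2025).

\bibitem{Cr} M. Creutz, \emph{Overrelaxation and Monte Carlo simulation}, Phys. Rev. D 36 (1987), 515--519.

\bibitem{DLP} J. Ding, E. Lubetzky and Y. Peres, \emph{Censored Glauber dynamics for the mean field Ising model}, J. Stat. Phys. 137 (2009), 407--458.

\bibitem{EKLV} M. Ebbers, H. Kn\"opfel, M. L\"owe and F. Vermet, \emph{Mixing times for the swapping algorithm on the Blume--Emery--Griffiths model}, Random Structures Algorithms 45 (2014); arXiv:1206.4162.

\bibitem{EL} M. Ebbers and M. L\"owe, \emph{Equi-energy sampling does not converge rapidly on the mean-field Potts model with three colors close to the critical temperature}, J. Phys. A 53 (2020), doi:10.1088/1751-8121/ab7422.

\bibitem{EOT} R. S. Ellis, P. T. Otto and H. Touchette, \emph{Analysis of phase transitions in the mean-field Blume--Emery--Griffiths model}, Ann. Appl. Probab. 15 (2005), 2203--2254.

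\bibitem{GK} Y. Guan and S. M. Krone, \emph{Small-world MCMC and convergence to multi-modal distributions: from slow mixing to fast mixing}, Ann. Appl. Probab. 17 (2007), 284--304.

\bibitem{KZW} S. C. Kou, Q. Zhou and W. H. Wong, \emph{Equi-energy sampler with applications in statistical inference and statistical mechanics}, Ann. Statist. 34 (2006), 1581--1619.

\bibitem{KOT} Y. Kovchegov, P. T. Otto and M. Titus, \emph{Mixing times for the mean-field Blume--Capel model via aggregate path coupling}, J. Stat. Phys. 144 (2011); arXiv:1102.3406.

\bibitem{LLP} D. A. Levin, M. J. Luczak and Y. Peres, \emph{Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability}, Probab. Theory Related Fields 146 (2010), 223--265.

\bibitem{LS} X.-J. Li and A. D. Sokal, \emph{Rigorous lower bound on the dynamic critical exponents of the Swendsen--Wang algorithm}, Phys. Rev. Lett. 63 (1989), 827--830.

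\bibitem{MP} N. Madras and M. Piccioni, \emph{Importance sampling for families of distributions}, Ann. Appl. Probab. 9 (1999), 1202--1225.

\bibitem{Met} N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller and E. Teller, \emph{Equation of state calculations by fast computing machines}, J. Chem. Phys. 21 (1953), 1087--1092.

\bibitem{Mu} B. Muckenhoupt, \emph{Hardy's inequality with weights}, Studia Math. 44 (1972), 31--38.

\end{thebibliography}

\end{document}
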